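# Multi-User Dueling Bandits without a Preference Gap: How Much Nash Social Welfare Can Be Learned?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the fair multi-user dueling bandit problem of Ahmed and Ghasemi (2026), each of $D$ users scores each of $K$ arms by its performance against her own Condorcet winner, and the learner maximizes Nash social welfare. Assuming only that the winners exist, they prove a regret lower bound of order $T^{2/3}$. Their upper bounds of the same order require a preference gap. We show that without a gap the minimax regret is linear in $T$, and we determine the best factor within which the optimal geometric mean of utilities can still be approximated.

This factor is $\Theta(\min(D,\sqrt K))$, and it is exactly $D$ when $K\ge D^2+D$. It is $\Theta(\min(\sqrt D,K^{1/3}))$ for random-utility users, $(1+o(1))\ln\min(K,D)$ when the random utilities are independent across arms, and $1$ under strong stochastic transitivity. Each lower bound is matched by an explore-then-commit algorithm that solves one convex program.

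## 1 Introduction

A system that serves many people from pairwise feedback must turn comparisons into utilities before it can balance their interests. Ahmed and Ghasemi (2026) do this with a personal reference point. A user's score for an arm is twice the probability that she prefers it to her Condorcet winner. The learner then seeks the distribution over arms with the largest Nash social welfare (NSW).

Their lower bound is $\Omega(T^{2/3}\min(K,D)^{1/3})$, and their algorithms have regret
$$\tilde O\Big(KD/\Delta^2+\big(D^2K\min(K,D)\big)^{1/3}T^{2/3}\Big),$$
where $\Delta$ is the smallest distance from $1/2$ of a preference probability between distinct arms. The two results concern different sets of instances. The lower bound allows any $\Delta$, and its construction uses margins below $T^{-3}$, where the upper bound is vacuous. We study the class on which the lower bound is stated.

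Consider a user who is almost indifferent between tea and coffee. She finds cocoa nearly as good as tea, but always takes coffee over cocoa. Her score for cocoa is close to $1$ if tea is her winner, and is $0$ if coffee is. A learner serving her alone can offer either tea or coffee and lose almost nothing. A learner serving a group must decide whether cocoa is a good compromise, and this depends on a tie that it has no time to resolve. We ask how much welfare such ties can destroy.

**Contributions.**

- **Linear Regret:** We raise the $T^{2/3}$ lower bound to $T/10$, for the same regret and under the same assumption, whenever $K\ge3$ and $D\ge2$. For $D\ge 2\log_2K$, the minimax regret is $(1-\Theta(1/K))T$.
- **Optimal Approximation Ratios:** We construct hard instances for standard classes of preferences and obtain the ratios in Table 1.
- **A Matching Algorithm:** We give an algorithm that hedges over all plausible winners. It attains the first three rows of Table 1 without knowing the class, up to an additive $\tilde O((DKT)^{2/3})$ that involves no gap. A variant attains the last row.

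| Preferences | Best ratio of optimal to achieved NSW |
|---|---|
| Arbitrary, or moderately transitive | $\Theta(\min(D,\sqrt K))$; exactly $D$ if $K\ge D^2+D$ |
| Random utilities | $\Theta(\min(\sqrt D,K^{1/3}))$ |
| Independent random utilities | $(1+o(1))\ln\min(K,D)$ |
| Strongly transitive | $1$ |

*Table 1: Every user has a Condorcet winner, and NSW is the geometric mean of utilities.*

## 2 Related Work

**Nash Social Welfare in Bandits.** With numerical rewards, Hossain et al. (2021) and Jones et al. (2023) obtain gap-free $\tilde O(\sqrt T)$ regret for the product of utilities. Zhang et al. (2024) treat the geometric mean. They show that under bandit feedback, sublinear regret is possible for stochastic rewards and impossible for adversarial ones. Our instances are stochastic, and their hardness comes from the scoring rule of Ahmed and Ghasemi (2026). We keep one device from that paper's construction: a user's winner can be worthless to other users. We know of no earlier approximation bounds for their model.

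**Dueling Bandits.** For one user, $\tilde O(\sqrt T)$ regret needs no gap (Dudík et al., 2015). Identifying the winner does require one (Haddenhorst et al., 2021; Saad et al., 2026), and our change-of-measure step is the standard argument for this fact. The new question is what can be achieved when identification is impossible. Strong stochastic transitivity was assumed by Yue et al. (2012), and Bengs et al. (2021) survey weaker conditions.

**Distortion in Voting.** Distortion measures the welfare lost when only rankings are known (Procaccia and Rosenschein, 2006). For normalized utilitarian welfare it is $\Theta(\sqrt K)$ (Boutilier et al., 2015; Ebadian et al., 2022). For Nash welfare, Ebadian et al. prove an $O(\log K)$ bound. From that work we take the ideas of controlling Nash welfare through proportional fairness, applying the minimax theorem, and mixing with a uniform lottery. Our uncertainty sets are different, and they lead to different rates. The geometric scales in our logarithmic lower bound follow a familiar pattern from online search (El-Yaniv et al., 2001).

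## 3 Preliminaries

This section recalls the model of Ahmed and Ghasemi (2026) and defines the preference classes and the approximation ratio.

### 3.1 Problem Definition

There are $K\ge2$ arms and $D\ge2$ users, and we write $M=\min(K,D)$. User $d$ prefers arm $a$ to arm $b$ with probability $\mathcal P_{d,a,b}=1-\mathcal P_{d,b,a}$. A policy is a distribution over arms.

In each round $t\le T$, the learner chooses policies $\pi_t,\pi_t'$ and draws one arm from each. It observes every user's preference between the two arms. Given the arms, these observations are independent across users and of the past. The learner knows $K,D,T$ and may randomize.

### 3.2 Condorcet Winners and Preference Classes

**Assumption 3.1.** Each user $d$ has an arm $a_d^*$ with $\mathcal P_{d,a_d^*,b}>1/2$ for all $b\ne a_d^*$.

The score of arm $a$ for user $d$ is $s_d(a)=2\mathcal P_{d,a,a_d^*}\in[0,1]$. For any vector $z$ indexed by arms, write $z(\pi)=\sum_a\pi(a)z(a)$. The utility of user $d$ is then $s_d(\pi)$.

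Let $\mathsf{All}$ be the class of instances satisfying Assumption 3.1. We consider four subclasses, each defined by a condition on every user.

- $\mathsf{RU}$ (random utilities): for $a\ne b$, $\mathcal P_{d,a,b}$ is the probability that $a$ is above $b$ in some random ranking of the arms. The matrices that Ahmed and Ghasemi compute from the Sushi data have this form before they are modified to enforce a gap.
- $\mathsf{Ind}\subseteq\mathsf{RU}$ (independent utilities): the ranking sorts independent variables $X_1,\dots,X_K$ with continuous distributions, largest first.
- $\mathsf{MST}$ (moderate stochastic transitivity): for distinct arms, $\mathcal P_{d,a,b},\mathcal P_{d,b,c}\ge1/2$ implies $\mathcal P_{d,a,c}\ge\min(\mathcal P_{d,a,b},\mathcal P_{d,b,c})$.
- $\mathsf{SST}$ (strong stochastic transitivity): the same condition with $\max$ in place of $\min$.

### 3.3 Nash Social Welfare

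The product and geometric-mean forms of NSW are
$$f(\pi)=\prod_{d=1}^Ds_d(\pi),\qquad G(\pi)=f(\pi)^{1/D},$$
with maxima $f^*$ and $G^*$. The regret of Ahmed and Ghasemi is
$$R_T=Tf^*-\sum_{t=1}^T\frac{f(\pi_t)+f(\pi_t')}2 .$$

As is customary, we state approximation ratios for the geometric mean. For $\rho\ge1$, let
$$R_T^\rho=\frac{TG^*}{\rho}-\mathbb E\sum_{t=1}^T\frac{G(\pi_t)+G(\pi_t')}2 .$$
For fixed $K$ and $D$, the **optimal ratio** $\rho^*(\mathcal C)$ of a class $\mathcal C$ is the infimum of those $\rho\ge1$ for which some algorithm has $\sup_{\mathcal P\in\mathcal C}R_T^\rho\le o(T)$.

## 4 Fair Multi-User Dueling Bandits without a Gap

We first give the lower bounds and then the algorithm that matches them. Complete proofs are in Appendix A.

### 4.1 Hardness Results

**Theorem 4.1.** Let $K\ge3$, $D\ge2$ and $T\ge1$. Let $\mathcal R_T$ be the minimax value of $\mathbb E[R_T]$ under Assumption 3.1. Then
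$$\frac T{10}\le\mathcal R_T\le\Big(1-\frac1K\Big)T .$$
If $K\ge6$, then also
$$\mathcal R_T\ge\Big(1-\max\Big\{\Big(\frac23\Big)^D,\ \frac1{\lfloor K/3\rfloor}\Big\}\Big)T .$$

Thus no algorithm approaches the optimal welfare uniformly over instances. The next theorem shows how far it must fall short.

**Theorem 4.2.** Let $n,\ell\ge2$ be integers.

1. If $D\ge n$ and $K\ge n^2+n$, then $\rho^*(\mathsf{All})\ge\rho^*(\mathsf{MST})\ge D/\lceil D/n\rceil$.
2. If $D\ge n^2$ and $K\ge n^3+n$, then $\rho^*(\mathsf{RU})\ge n$.
3. If $M\ge5\ell^3e^\ell$, then $\rho^*(\mathsf{Ind})\ge\ell-1$.

*Proof Sketch of Theorem 4.2.*

**Intuition:** The identity of the best compromise arm is encoded in the outcome of a near-tie. The learner must either guess that arm or serve one group of users at a time.

**Hard Instance Construction:** Split the users into $m$ groups. Group $j$ has $n$ nearly tied favorites $c_{j,1},\dots,c_{j,n}$, which are worthless to other groups. There are also $n$ compromise arms $g_1,\dots,g_n$. In instance $i$, the winner of group $j$ is $c_{j,i}$.

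In Part 1, $g_k$ nearly ties with $c_{j,k}$ and always loses to the other favorites. Hence $g_i$ scores almost $1$ for everyone, and the other compromise arms score $0$.

A random ranking cannot reproduce this for large $n$. If $g_k$ never passes another favorite, it can pass $c_{j,k}$ only when $c_{j,k}$ is the last favorite. This leads to a score of about $2/n$ in Part 2. In Part 3, the favorites act as nested thresholds, and the compromise arms are useful at geometrically different scales.

**Regret Analysis:** In Part 1, guessing earns $1/n$ and serving groups earns about $1/m$, so we take $m=n$. In Part 2, guessing earns $2/n^2$, so we take $m=n^2$. The construction uses about $nm$ arms, which explains the exponents $1/2$ and $1/3$. ∎

### 4.2 Robust-Explore-Then-Commit Algorithm

Algorithm 1 keeps every arm that could be a user's winner and computes the scores that would follow from each. It commits to the policy whose proportional fairness is best in the worst case over these choices.

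**Algorithm 1: Robust-ETC**

1. Set $\iota=\ln(DK^2T)$, $L=\lceil(DT/K^2)^{2/3}\iota^{1/3}\rceil$ and $\epsilon=\sqrt{\iota/(2L)}$.
2. Play each unordered pair of distinct arms $L$ times. Let $\hat{\mathcal P}$ be the empirical tensor, with $\hat{\mathcal P}_{d,a,a}=1/2$.
3. For each user, set $C_d=\{c:\hat{\mathcal P}_{d,c,b}\ge1/2-\epsilon\text{ for all }b\}$. If some $C_d$ is empty, play arbitrarily from now on.
4. For each $c\in C_d$, set $z_{d,c}(a)=\min\{1,\,2\hat{\mathcal P}_{d,a,c}+2\epsilon\}$.
5. In all remaining rounds, play $\pi_t=\pi_t'=\hat\pi$, where $\hat\pi$ minimizes
$$\Psi(\pi)=\max_{a\in[K]}\ \frac1D\sum_{d=1}^D\ \max_{c\in C_d}\frac{z_{d,c}(a)}{z_{d,c}(\pi)} .$$

There may be exponentially many joint choices of winners, but the maximum over them separates across users. Step 5 is therefore a convex program of polynomial size.

The *transitive variant* changes only Step 4. It replaces $C_d$ by any one of its members $c$ and sets $z_{d,c}(a)=\min\{1,\,2\min_b\hat{\mathcal P}_{d,a,b}+2\epsilon\}$.

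**Theorem 4.3.** Suppose Assumption 3.1 holds and $T$ is large enough that $\epsilon\le1/(24K^2)$. Then Algorithm 1 satisfies
$$R_T^\rho\le O\big((DKT)^{2/3}\ln^{1/3}(DKT)\big),$$
with a universal constant, in each of the following cases:

1. $\rho=\min(D,\sqrt K)$, on every instance.
2. $\rho=10\min(\sqrt D,K^{1/3})$, on $\mathsf{RU}$.
3. $\rho=\big(\ln(1+3M/\delta)+\frac13\big)/(1-\delta)$, where $\delta=1/(2+\ln M)$, on $\mathsf{Ind}$.
4. $\rho=1$, if each winner beats every other arm with probability above $1/2+2\epsilon$.
5. $\rho=1$, on $\mathsf{SST}$, for the transitive variant.

In the last two cases, the same bound holds for $\mathbb E[R_T]$.

The square root in Part 1 comes from two opposing effects. A user with $n$ plausible winners has $n$ possible score vectors, and hedging over them costs a factor of at most $n$. The same user is nearly fully satisfied by any of those $n$ arms, so uniform play gives her utility about $n/K$. The two effects balance at $n=\sqrt K$.

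**Corollary 4.4.**

1. Both $\rho^*(\mathsf{All})$ and $\rho^*(\mathsf{MST})$ are $\Theta(\min(D,\sqrt K))$. They equal $D$ when $K\ge D^2+D$. They equal $(1-o(1))\sqrt K$ when $K\to\infty$ and $D/\sqrt K\to\infty$.
2. With $r=\min(\sqrt D,K^{1/3})$, we have $\max(1,r-2)\le\rho^*(\mathsf{RU})\le10r$.
3. $\rho^*(\mathsf{Ind})=\ln M\pm O(\ln\ln M)$ as $M\to\infty$.
4. $\rho^*(\mathsf{SST})=1$.

The ratio $D$ is attained by choosing a user at random and playing one of her plausible winners. This is essentially the Uniform-Over-Users baseline in the experiments of Ahmed and Ghasemi. When $K\ge D^2+D$, no algorithm has a better worst-case ratio.

**Size of the Gap.** As in the original lower bound, the hard instances depend on $T$. Those in Parts 1 and 2 of Theorem 4.2 have minimum gap exactly $\Delta$, and any sequence $\Delta=o(T^{-1/2})$ works. For fixed $K$ and $D$, the upper bound of Ahmed and Ghasemi is $o(T)$ once $\Delta^2T/\ln T\to\infty$. For these classes, the full loss in Table 1 therefore persists up to gaps of order $T^{-1/2}$ and disappears just above that scale.

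**Other Welfare Functions.** The proof of Theorem 4.2 uses only that $G$ lies between the smallest and the average utility. It applies unchanged to utilitarian, egalitarian, normalized generalized Gini and $p$-mean welfare with $p\le1$.

## 5 Conclusion

When Condorcet winners are only assumed to exist, the minimax regret of fair multi-user dueling bandits is linear. The welfare that can be guaranteed depends on the preference model, and Table 1 gives its order in four standard cases.

We have not determined the leading constant for random utilities, or for arbitrary preferences throughout the range $D=\Theta(\sqrt K)$. We have also not optimized the additive term of Theorem 4.3 in $K$ and $D$.

The results suggest a modeling alternative. The score $2\min_b\mathcal P_{d,a,b}$ agrees with $s_d(a)$ under strong transitivity and is continuous in $\mathcal P$. If it is adopted as the definition of utility, the proof for the transitive variant gives gap-free $\tilde O(T^{2/3})$ regret on every instance satisfying Assumption 3.1.

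## A Proofs

### A.1 Proofs for Section 4.1

Throughout, $\Delta\in(0,1/8)$. We begin with the change of measure.

**Lemma A.1.** Let $\mathcal I^1,\dots,\mathcal I^n$ be instances such that each tensor entry is either the same in all of them or within $\Delta$ of $1/2$ in all of them. Obtain $\mathcal I^0$ by setting the entries that vary to $1/2$. For any algorithm and any $[0,1]$-valued function $Y$ of its policies, arms and feedback,
$$\mathbb E_i[Y]\le\mathbb E_0[Y]+\Delta\sqrt{2DT}.$$

*Proof.* We have $\mathrm{KL}(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(1/2))\le4(p-1/2)^2$. By the chain rule, the divergence from the law of the trajectory under $\mathcal I^i$ to its law under $\mathcal I^0$ is at most $4\Delta^2DT$. Apply Pinsker's inequality. ∎

The tensor $\mathcal I^0$ only generates feedback and need not satisfy Assumption 3.1.

**Common layout.** Fix $m\le D$ and $n\ge2$ with $n(m+1)\le K$. Split the users into $m$ groups of size at most $B=\lceil D/m\rceil$, and note that $B/D\le2/m$. Let $g_1,\dots,g_n$ be arms $1,\dots,n$. Among the other arms, choose disjoint blocks $A_j=\{c_{j,1},\dots,c_{j,n}\}$ for $j\in[m]$.

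Each family $\mathcal I^1,\dots,\mathcal I^n$ below satisfies the hypothesis of Lemma A.1. Moreover, in $\mathcal I^i$, each user in group $j$:

- has Condorcet winner $c_{j,i}$;
- gives score $0$ to every arm outside $A_j\cup\{g_1,\dots,g_n\}$;
- gives $g_i$ a score $\beta_i>0$ that is the same for all users.

Write $G_i$ for the welfare function in $\mathcal I^i$, and $\bar s_i(a)$ for the average score of arm $a$ over users. Then $G_i^*\ge\beta_i$, and $\bar s_i(a)\le B/D$ for every $a\notin\{g_1,\dots,g_n\}$.

**Lemma A.2.** For $q\ge1$, define
$$\kappa_q=\max_a\frac1n\sum_{i=1}^n\Big(\frac{\bar s_i(a)}{\beta_i}\Big)^q,\qquad Y_i=\frac1{2T}\sum_{t=1}^T\big(G_i(\pi_t)^q+G_i(\pi_t')^q\big).$$
For every algorithm, some $i$ satisfies
$$\mathbb E_i[Y_i]\le\kappa_q\beta_i^q+\Delta\sqrt{2DT}.$$
Consequently, if the family lies in a class $\mathcal C$ and $\limsup_{\Delta\to0}\kappa_1\le\kappa$, then $\rho^*(\mathcal C)\ge1/\kappa$.

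*Proof.* By the AM–GM inequality and convexity,
$$G_i(\pi)^q\le\bar s_i(\pi)^q\le\sum_a\pi(a)\bar s_i(a)^q .$$
Hence $\frac1n\sum_iY_i/\beta_i^q\le\kappa_q$ on every trajectory. Some $i$ therefore has $\mathbb E_0[Y_i]\le\kappa_q\beta_i^q$, and Lemma A.1 gives the first claim.

For $q=1$, this instance has
$$R_T^\rho/T\ge(1/\rho-\kappa_1)G_i^*-\Delta\sqrt{2DT}.$$
Playing the winner of a random user shows that $G_i^*\ge1/D$. Take any $\Delta=o(T^{-1/2})$. If $\rho<1/\kappa$, the right side is at least a positive constant for large $T$. ∎

#### Proof of Theorem 4.2

Let $\sigma_{j,i}$ be the ranking that lists $c_{j,i}$ first, then the rest of $A_j$ by arm number, and then all other arms by arm number. In each part, we describe a user $d$ of group $j$ in $\mathcal I^i$.

**Part 1: moderately transitive users.** For $a$ above $b$ in $\sigma_{j,i}$, set
$$\mathcal P_{d,a,b}=\begin{cases}1,&a\in A_j,\ b\notin A_j,\text{ and }(a,b)\ne(c_{j,k},g_k)\text{ for all }k,\\[2pt] 1/2+\Delta,&\text{otherwise.}\end{cases}$$
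Only duels within $A_j$ depend on $i$, so Lemma A.1 applies.

If $a,b,c$ appear in this order in $\sigma_{j,i}$, at most one of the pairs $(a,b)$ and $(b,c)$ crosses from $A_j$ to its complement. Thus
$$\min(\mathcal P_{d,a,b},\mathcal P_{d,b,c})=1/2+\Delta\le\mathcal P_{d,a,c},$$
and the instance is in $\mathsf{MST}$.

The winner is $c_{j,i}$. The only arm outside $A_j$ with positive score is $g_i$, whose score is $\beta=1-2\Delta$. Therefore
$$\kappa_q\le\max\Big\{\frac1n,\ \Big(\frac B{D\beta}\Big)^q\Big\}.\tag{1}$$
Take $m=n$. Since $B/D\ge1/n$, Lemma A.2 gives $\rho^*(\mathsf{MST})\ge D/B$.

**Part 2: random-utility users.** With probability $2\Delta$, the user's ranking is $\sigma_{j,i}$. Otherwise it is generated in two steps.

1. List $A_j$ in uniformly random order, followed by the other arms by number.
2. If $c_{j,k}$ is the last arm of $A_j$ in this list, move $g_k$ to the position immediately above it.

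Duels within $A_j$ have probabilities $1/2\pm\Delta$, with signs given by $\sigma_{j,i}$. No other duel depends on $i$.

The arm $g_k$ beats $c_{j,k}$ with probability $(1-2\Delta)/n\le1/2-\Delta$. It beats each $g_l$ with $l<k$ with the same probability. All remaining duels are deterministic and follow $\sigma_{j,i}$. Hence the minimum gap is $\Delta$ and the winner is $c_{j,i}$.

Again $g_i$ is the only arm outside $A_j$ with positive score, so (1) holds with $\beta=2(1-2\Delta)/n$. Take $m=n^2$. Then $B/D\le2/n^2$, which gives $\limsup_{\Delta\to0}\kappa_1\le1/n$.

**Part 3: independent utilities.** Take $n=\ell^2$ and $m=\lceil4\ell e^\ell\rceil$. The layout fits because $n(m+1)\le5\ell^3e^\ell\le M$. Put $p_k=e^{-(n-k)/\ell}$ and $J=[-2n-3,-2n-2]$. Each arm independently selects an interval as follows and draws its utility uniformly from it.

| Arm | Intervals and their probabilities |
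|---|---|
| $c_{j,k}$ | $[-1,1]$ with probability $1/2$; $[2k+1,2k+2]$ and $[-2k-2,-2k-1]$ with probability $1/4$ each |
| $g_k$ | $[-2k-1,-2k]$ with probability $p_k$; otherwise $J$ |
| Any other arm | $J$ |

In $\mathcal I^i$, replace the interval $[-1,1]$ of $c_{j,i}$ by $[-1+16\Delta,1]$.

Before this replacement, the utilities of arms in $A_j$ are symmetric about zero, so any two of these arms tie. Arms outside $A_j$ have utility at most $-2$. The replacement therefore matters only in a duel within $A_j$ in which both arms select their middle interval. That event has probability $1/4$, and given it, $c_{j,i}$ wins with probability $1/2+4\Delta$. Thus $c_{j,i}$ beats each other arm of $A_j$ with probability $1/2+\Delta$, and Lemma A.1 applies.

The arm $g_k$ beats $c_{j,i}$ exactly when $k\le i$, $g_k$ selects its upper interval, and $c_{j,i}$ selects its lowest interval. No other arm outside $A_j$ beats $c_{j,i}$ with positive probability. Hence $c_{j,i}$ is the winner, and
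$$s_d(g_k)=\frac{p_k}2\,\mathbb 1\{k\le i\},\qquad \beta_i=\frac{p_i}2\ge\frac{e^{-\ell}}2 .$$

For $a=g_k$, the inequality $1-e^{-1/\ell}\ge1/(\ell+1)$ gives
$$\frac1n\sum_i\frac{\bar s_i(g_k)}{\beta_i}=\frac1n\sum_{i\ge k}e^{-(i-k)/\ell}\le\frac{\ell+1}{\ell^2}\le\frac1{\ell-1}.$$
For every other arm, $\bar s_i(a)/\beta_i\le4e^\ell/m\le1/\ell$. So $\kappa_1\le1/(\ell-1)$, and Lemma A.2 completes the proof. ∎

#### Proof of Theorem 4.1

**Lower bound for $K\ge3$.** We use two instances. In every duel, the lower-numbered arm wins with probability $1/2+\Delta$, with three exceptions:

- User 2 prefers arm 3 to every other arm with probability $1$.
- User 1 prefers arm 2 to arm 3 with probability $1$.
- In $\mathcal I^2$ only, user 1 prefers arm 2 to arm 1 with probability $1/2+\Delta$.

In $\mathcal I^i$, the winner of user 1 is arm $i$ and the winner of user 2 is arm 3. Every other user has winner 1 and gives each arm a score of at least $1-2\Delta$.

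Let $f_i$ be the product welfare in $\mathcal I^i$. Playing arm 3 gives $f_1^*\ge(1-2\Delta)^D$. Mixing arms 2 and 3 equally gives $f_2^*\ge(1-2\Delta)^D/4$. On the other hand, any policy with $\pi(3)=p$ satisfies
$$f_1(\pi)+f_2(\pi)\le p+p(1-p)\le1 .$$
By Lemma A.1, the average of the two expected regrets is at least
$$T\Big(\frac58(1-2D\Delta)-\frac12-\Delta\sqrt{2DT}\Big).$$
For $\Delta=1/(100D\sqrt T)$, this is at least $T(1/8-1/80-1/100)\ge T/10$.

**Lower bound for $K\ge6$.** Use the family from Part 1 of Theorem 4.2 with $m=2$ and $n=\lfloor K/3\rfloor$. Then $B/D\le2/3$. By Lemma A.2 with $q=D$, some instance has
$$\mathbb E[R_T]\ge T\big(\beta^D(1-\kappa_D)-\Delta\sqrt{2DT}\big).$$
Apply (1) and let $\Delta\to0$.

**Upper bound.** Choose one arm uniformly at random, and use its point mass for both policies in every round. If $f^*\le1-1/K$, the bound is immediate.

Otherwise, an optimal policy $\pi^*$ satisfies $\sum_d(1-s_d(\pi^*))\le-\ln f^*$. By linearity, some arm satisfies the same inequality, so its product welfare is at least $1+\ln f^*$. The expected regret per round is then at most $f^*-(1+\ln f^*)/K$. This expression is increasing in $f^*$ on $[1/K,1]$, so it is at most $1-1/K$. ∎

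### A.2 Proofs for Section 4.2

Call a collection of nonempty sets $C_d\subseteq[K]$ and vectors $z_{d,c}\in(0,1]^K$, for $c\in C_d$, a *reference system* if
$$z_{d,c}(c')=1\qquad\text{for all }d\text{ and all }c,c'\in C_d .$$
Define $\Psi$ as in Algorithm 1. The first lemma converts a bound on $\Psi$ into a welfare guarantee.

**Lemma A.3.** Suppose that each user has some $c_d\in C_d$ with $s_d\le z_{d,c_d}\le s_d+\eta$ coordinatewise. If $\Psi(\pi)\le\rho$, then
$$G(\pi)\ge G^*/\rho-D\eta,\qquad f(\pi)\ge f^*/\rho^D-D\eta .$$

*Proof.* Put $y_d=z_{d,c_d}(\pi)$, and let $\pi^*$ be optimal. By AM–GM,
$$\frac{G^*}{(\prod_dy_d)^{1/D}}\le\frac1D\sum_d\frac{z_{d,c_d}(\pi^*)}{y_d}\le\Psi(\pi)\le\rho .$$
Replacing one factor at a time gives $\prod_dy_d-f(\pi)\le D\eta$, which proves the second claim.

Taking $a=c_d$ in the definition of $\Psi$ gives $y_d\ge1/(D\rho)$. Hence $s_d(\pi)\ge(1-D\rho\eta)y_d$. If $D\rho\eta\le1$, it follows that
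$$G(\pi)\ge(1-D\rho\eta)G^*/\rho\ge G^*/\rho-D\eta .$$
If $D\rho\eta>1$, the right side of the first claim is negative. ∎

The next lemma is the only property of random rankings that we need.

**Lemma A.4.** Let $P$ be the preference matrix of a random ranking. Let $(a,w)$ be any random pair of arms, let $(a',w')$ be an independent copy, and let $A$ be a set of arms. Then
$$\big(\mathbb E[P_{a,w}\mathbb 1\{w\in A\}]\big)^2\le2\,\mathbb E[P_{a',w}\mathbb 1\{w\in A\}].$$

*Proof.* Fix a ranking. Let $h(a,b)$ be $1$, $1/2$ or $0$ according as $a$ is above, equal to or below $b$. If $w'$ is at least as high as $w$, then $h(a',w)\ge h(a',w')$. Otherwise $h(a,w')\ge h(a,w)$. In both cases,
$$h(a,w)\,h(a',w')\le h(a',w)+h(a,w').$$
Multiply by $\mathbb 1\{w,w'\in A\}$ and take expectations over the two pairs. Independence and symmetry give the claim with $h$ in place of $P$. Finally, average over the ranking and apply Jensen's inequality to the square. ∎

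**Lemma A.5.** Every reference system satisfies
$$\min_\pi\Psi(\pi)\le\min\big\{D,\ \sqrt K,\ \max_d|C_d|\big\}.$$
Suppose also that $|z_{d,c}(a)-2\mathcal P_{d,a,c}|\le\eta\le1/(6K^2)$ for all $d$, all $c\in C_d$ and all $a$. If $\mathcal P\in\mathsf{RU}$, then $\min\Psi$ is at most the value of $\rho$ in Theorem 4.3(2). If $\mathcal P\in\mathsf{Ind}$, it is at most the value in Theorem 4.3(3).

*Proof.*

**Reduction to a prior.** Let $\mu$ range over distributions of $(a,w_1,\dots,w_D)\in[K]\times\prod_dC_d$. Then
$$\Psi(\pi)=\max_\mu\frac1D\sum_d\Gamma_d(\pi),\qquad\text{where }\ \Gamma_d(\pi)=\mathbb E_\mu\Big[\frac{z_{d,w_d}(a)}{z_{d,w_d}(\pi)}\Big].$$
The expression being maximized is continuous, convex in $\pi$ and linear in $\mu$. Both variables range over compact convex sets, so the minimum and maximum can be exchanged (Sion, 1958). It suffices to find, for each $\mu$, one policy for which every $\Gamma_d$ obeys the claimed bound.

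Fix $\mu$. We use three policies:

- $\nu$, the law of $a$ under $\mu$;
- $\xi_1$, the uniform policy, which satisfies $z_{d,c}(\xi_1)\ge|C_d|/K$;
- $\xi_2$, which picks a user $d$ uniformly and plays a fixed member of $C_d$, and which satisfies $z_{d,c}(\xi_2)\ge1/D$.

Every mixture below is the same for all users. Fix a user, drop the index $d$, and put
$$n=|C|,\qquad x_c=\mathbb E_\mu[z_c(a)\mathbb 1\{w=c\}],\qquad v_c=z_c(\nu).$$
Then
$$\Gamma(\pi)=\sum_{c\in C}\frac{x_c}{z_c(\pi)},\qquad x_c\le v_c,\qquad\sum_{c\in C}x_c\le1 .$$

**Arbitrary preferences.** These relations give $\Gamma(\nu)\le n$ and $\Gamma(\xi_2)\le D$. For $\pi=(\nu+\xi_1)/2$, we have
$$z_c(\pi)\ge\tfrac12(x_c+n/K)\ge\sqrt{x_cn/K}.$$
By Cauchy–Schwarz,
$$\Gamma(\pi)\le\sqrt{K/n}\,\sum_c\sqrt{x_c}\le\sqrt K .$$

**Random utilities.** For $t>0$, let $A=\{c\in C:v_c\le t\}$. Let $a'\sim\nu$ be independent of $w$. Then
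$$2\,\mathbb E[\mathcal P_{a',w}\mathbb 1\{w\in A\}]\le\mathbb E[(v_w+\eta)\mathbb 1\{w\in A\}]\le t+\eta .$$
Lemma A.4 now gives
$$\sum_{c:\,v_c\le t}x_c\le2\,\mathbb E[\mathcal P_{a,w}\mathbb 1\{w\in A\}]+\eta\le2\sqrt{t+\eta}+\eta.\tag{2}$$

Let $\xi$ be a policy with $z_c(\xi)\ge\theta$ for all $c\in C$, where $1/K\le\theta\le1$. Then $\eta\le\theta/4$. For $t\ge\theta$, the right side of (2) is therefore at most $(\sqrt5+1/4)\sqrt t\le\frac52\sqrt t$. Hence
$$\Gamma\Big(\frac{\nu+\xi}2\Big)\le2\sum_c\frac{x_c}{\max(v_c,\theta)}=2\int_\theta^\infty\Big(\sum_{c:\,v_c\le t}x_c\Big)\frac{dt}{t^2}\le\frac{10}{\sqrt\theta}.\tag{3}$$

Take $\xi=\xi_1$ and $\theta=n/K$. This mixture puts weight $1/2$ on $\nu$, so we also have $\Gamma\le2n$. Together,
$$\Gamma\le\min\{2n,\ 10\sqrt{K/n}\}\le10K^{1/3}.$$
If $D\le K$, taking $\xi=\xi_2$ and $\theta=1/D$ in (3) gives $\Gamma\le10\sqrt D$. If $D>K$, the bound $10K^{1/3}$ is already the smaller one.

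**Independent utilities.** Let $\delta=1/(2+\ln M)$ and $\theta=\delta/(3M)$. Since $2+\ln M\le2K$, we have $\eta\le\theta$. Define
$$S_b(x)=\Pr(X_b>x),\qquad H=\sum_b\nu(b)S_b,\qquad\lambda_b=\mathbb E\Big[\frac1{H(X_b)+\theta}\Big].$$
When $b\sim\nu$, the variable $H(X_b)$ is uniform on $[0,1]$. Therefore
$$\sum_b\nu(b)\lambda_b=\ln(1+1/\theta).\tag{4}$$

The function $H$ is nonincreasing. Restricting the expectation defining $\lambda_b$ to the event $X_b>x$ thus gives $S_b(x)\le\lambda_b(H(x)+\theta)$ for every $x$. Also $\mathcal P_{b,c}=\mathbb E[S_b(X_c)]$, including when $b=c$. Averaging over $x=X_c$ gives
$$\mathcal P_{b,c}\le\lambda_b\Big(\sum_{b'}\nu(b')\mathcal P_{b',c}+\theta\Big).$$
For every arm $b$ and every $c\in C$, it follows that
$$z_c(b)\le\lambda_b(v_c+\eta+2\theta)+\eta\le\big(\lambda_b+\tfrac13\big)(v_c+3\theta).$$

Let $\xi=\xi_2$ if $D\le K$, and $\xi=\xi_1$ otherwise, so that $z_c(\xi)\ge1/M$. The policy $\pi=(1-\delta)\nu+\delta\xi$ has $z_c(\pi)\ge(1-\delta)(v_c+3\theta)$. By (4),
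$$\Gamma(\pi)\le\frac{\mathbb E_\mu[\lambda_a]+1/3}{1-\delta}=\frac{\ln(1+3M/\delta)+1/3}{1-\delta}.\qquad∎$$

#### Proof of Theorem 4.3

Let $\mathcal E$ be the event that every entry of $\hat{\mathcal P}$ is within $\epsilon$ of its true value. By Hoeffding's inequality and a union bound, $\Pr(\mathcal E^c)\le DK^2e^{-2L\epsilon^2}=1/T$. Work on $\mathcal E$, and put $\eta=4\epsilon\le1/(6K^2)$.

We have $a_d^*\in C_d$, so the sets are nonempty. If $c,c'\in C_d$, then $\hat{\mathcal P}_{d,c',c}\ge1/2-\epsilon$, so $z_{d,c}(c')=1$. All entries of $z_{d,c}$ are positive. Thus Steps 3 and 4 produce a reference system.

For $c\in C_d$, we have $2\mathcal P_{d,a,c}\le1+\eta$ and
$$\min\{1,2\mathcal P_{d,a,c}\}\le z_{d,c}(a)\le2\mathcal P_{d,a,c}+\eta .$$
These inequalities verify the accuracy hypothesis of Lemma A.5. With $c_d=a_d^*$, they also verify the hypothesis of Lemma A.3.

In Cases 1–3, Lemma A.5 gives $\Psi(\hat\pi)\le\rho$. In Case 4, each $C_d$ equals $\{a_d^*\}$, so it gives $\Psi(\hat\pi)\le1$.

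For Case 5, we first show that $s_d(a)=2\min_b\mathcal P_{d,a,b}$. This is clear for $a=a_d^*$. For $a\ne a_d^*$, consider any $b\ne a_d^*$. If $\mathcal P_{d,b,a}>1/2$, strong transitivity gives $\mathcal P_{d,a_d^*,a}\ge\mathcal P_{d,b,a}$. Otherwise, the same inequality follows from Assumption 3.1. This proves the identity. The transitive variant therefore produces a reference system with singleton sets and $s_d\le z_{d,c}\le s_d+\eta$. Again $\Psi(\hat\pi)\le1$.

In every case, Lemma A.3 bounds the contribution to $R_T^\rho$ of each round after exploration by $D\eta$ on $\mathcal E$. Any round contributes at most $1$. Hence
$$R_T^\rho\le K^2L/2+4DT\epsilon+1=O\big((DKT)^{2/3}\iota^{1/3}\big).$$
The assumption on $\epsilon$ gives $L\ge2$, so rounding $L$ up costs at most a factor of two. The bound also holds if the horizon ends during exploration. When $\rho=1$, the second inequality of Lemma A.3 gives the same bound for $\mathbb E[R_T]$. ∎

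#### Proof of Corollary 4.4

For fixed $K$ and $D$, we have $\epsilon\to0$ as $T\to\infty$, so Theorem 4.3 gives all the upper bounds. Its value of $\rho$ in Case 3 is $\ln M+\ln\ln M+O(1)$.

For the lower bounds, apply Theorem 4.2 with the following parameters. When a parameter is below $2$, use $\rho^*\ge1$ instead.

1. Take $n=\min(D,\lfloor\sqrt K\rfloor-1)$, and note that $D/\lceil D/n\rceil\ge nD/(D+n)\ge n/2$. This gives the order and the $(1-o(1))\sqrt K$ statement. When $K\ge D^2+D$, take $n=D$.
2. Take $n=\lfloor r\rfloor-1$. Then $n^2\le D$ and $n^3+n\le(n+1)^3\le K$.
3. Take $\ell=\lfloor\ln M-3\ln\ln M-\ln5\rfloor$, which satisfies $5\ell^3e^\ell\le M$ for large $M$. ∎
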